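# Shuffling Nearly Matches a Trusted Curator for Collusion-Resistant Assignment in the High-Privacy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Individual Computation (PIC) lets an untrusted server return personalized outputs to anonymous users. We ask how much utility it gives up against a trusted curator when $n$ public items must all be assigned to $n$ users, one each. Privacy must hold against static, semi-honest coalitions containing a $\tau$ fraction of the users.

We give an $(\epsilon,\delta)$-differentially private PIC protocol for arbitrary valuations in $[0,1]$. It is an anonymous auction with $O(\eta^{-2}\log n)$ rounds and one short message per user per round. On every input, its expected average welfare is at most $\eta$ below that of every permutation-equivariant curator with privacy $(\epsilon',\delta)$. Here $\epsilon\le1$, $\epsilon'=c\tau\eta^4\epsilon$ for an absolute constant $c$, and $\delta\le\epsilon'^4$. For fixed $\tau$ and $\eta$, the loss in privacy budget is thus a constant, independent of the size and dimension of the market. The reason is that a curator who assigns every item must itself generate a privacy blanket.

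In two settings a single message per user suffices. For matching in any compact metric space, it attains the curator's minimax excess cost up to a factor $O(\tau^{-2})$, provided that $\epsilon\le\tau/160$, $\delta\le\epsilon^4$ and at least four users may collude. In large markets with a known prior, finitely many types and goods, and a fixed number of honest users, it attains exactly the curator's limiting outcomes with the same $(\epsilon,\delta)$.

## 1 Introduction

Many services collect personal data in order to hand out something scarce, such as a driver, an appointment or an advertising slot. Differential privacy (DP) limits what the outcome reveals, but the most accurate DP mechanisms rely on a curator who sees all the data. Secure multiparty computation (MPC) can replace the curator at a high cost. The shuffle model [4, 5, 9] replaces it with an anonymous channel.

Wang et al. [18] extended the shuffle model from statistics to personalized outputs. In their PIC protocol, each user anonymously submits a sanitized input with a one-time public key, and the server addresses its answer to that key. They proved that the best squared error of one $d$-dimensional report is $\tilde\Theta(n^{-2/(d+2)})$ for fixed $d$, $\epsilon$ and $\delta$.

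That theorem compares randomizers with one another. It leaves open the question that decides whether to use PIC at all: *how much better could the task be solved by a trusted curator, or by MPC emulating one?* We study this question for assignment, the leading application of PIC. There are two challenges.

The first is to handle general preferences. A valuation over $n$ items has $n$ coordinates, and the single-report rate gives no useful guarantee in that dimension. Wang et al. propose allowing several messages per user as a future direction, and they identify the obstacle. Unlinkable messages from one participant may each be matched, so that the participant is oversold.

The second is to bound what a curator can do. Lower bounds for the single-message shuffle model use the independence of the users' messages. A curator can correlate all outputs arbitrarily.

**Our contributions.** Let $h$ be the guaranteed number of honest users and let $\tau=1-h/n$. Items are public and are all assigned. Coalitions are static and semi-honest.

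- **A protocol for arbitrary valuations (Theorems 5.1 and 5.2).** We give an ascending auction over the shuffler in which every bid is binding and no user ever holds two items. For $\epsilon\le1$ and $\delta\le1/e$, it is $(\epsilon,\delta)$-DP against the server together with any $n-h$ users.

- **A limit on every curator (Theorem 6.1).** For $\epsilon\le 1$ and $\delta\le\min\{1/e,\epsilon^4\}$, an equivariant private curator can steer a user into a given set of $s$ items with probability at most $s/n+O(\epsilon/\tau)\max\{1,\sqrt{sh/(n\ln(1/\delta))}\}$.

- **Near-optimality on every input (Theorem 6.2).** This is our main result. Let $\epsilon\le1$, $\epsilon'=c\tau\eta^4\epsilon$ and $\delta\le\epsilon'^4$. On every valuation profile, the auction's expected average welfare is at most $\eta$ below that of every equivariant $(\epsilon',\delta)$-private curator.

- **Optimality of one message (Theorems 6.4 and 6.5).** For metric matching with $\epsilon\le\tau/160$, $\delta\le\epsilon^4$ and $n-h\ge4$, a curator improves the worst-case excess cost of one-round PIC by at most a factor $O(\tau^{-2})$. For fixed $h$, finitely many types and goods, and a known prior, it gains nothing as $n\to\infty$, for any $\epsilon$ and $\delta$.

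These results differ from the picture for statistical estimation, where a curator can be polynomially more accurate than any single-message protocol [1]. In assignment, a coalition learns the *set* of items held by the honest users, since these are the items that it did not receive. The curator therefore releases a shuffled list whether it intends to or not.

**Organization.** Section 2 discusses earlier work and Section 3 gives definitions. Section 4 states the problem. Section 5 presents the auction, and Section 6 compares PIC with trusted curators. Section 7 discusses the scope of the results and Section 8 concludes. The longer proofs are in Appendices A–E.

## 2 Related Works

### 2.1 Secure Multiparty Computation

A curator can be emulated over a shuffler. Beimel et al. [2] do this in two rounds with an honest majority. Bitansky et al. [3] do it in one round when the evaluator does not collude with users. Under computational assumptions, generic MPC also tolerates a dishonest majority.

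These constructions evaluate the curator's algorithm on encoded data. Our server works on plaintext bids, and our guarantee is information-theoretic for every $h$, given an ideal shuffler. Our lower bounds apply to the functionality that any such emulation computes.

### 2.2 Curator and Local DP Methods

The closest algorithmic work is by Hsu et al. [12], who compute matchings under joint DP [15] with a trusted curator. They simulate an ascending auction with private counters. They obtain average welfare within $\eta$ of the optimum when each good has $\mathrm{polylog}(n,1/\eta)/(\eta^3\epsilon)$ copies, and they may leave part of the supply unassigned. Our protocol needs no curator, assigns every item, and has a guarantee for every supply.

Kannan et al. [14] show that joint DP rules out useful barter exchange, because $n-1$ agents can infer what the remaining agent received. They give an algorithm that is private against single agents, and they propose privacy against coalitions of intermediate size for future study. We use their definition. Our lower bounds develop their observation quantitatively for coalitions that leave many users honest.

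Hu et al. [13] determine optimal matching costs under metric privacy when the entire assignment is published. Both the privacy notion and the adversary's view differ from ours.

### 2.3 Shuffle Model of DP

Amplification by shuffling is analyzed in [1, 5, 9, 10]. Our privacy proof uses the blanket idea of Balle et al. [1] and Rényi-moment composition [16]. The single-message lower bounds in [1, 5, 11, 18] assume independent local randomizers. Ours do not.

### 2.4 Distributed Auctions

Ascending auctions for assignment are classical [6]. Dobzinski et al. [8] show that, for unweighted matching, simultaneous bids on random demanded items converge in $O(\eta^{-2}\log n)$ rounds. We adopt their parallel bidding rule and adapt it to weighted valuations, enlarged demand sets and anonymous cover bids.

## 3 Preliminaries

| Notation | Description |
|---|---|
| $n$ | the number of users, and of items |
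| $h$ | the guaranteed number of honest users, $1\le h\le n-1$ |
| $\tau$ | $1-h/n$ |
| $\ell$ | $\ln(1/\delta)$ |
| $\sigma(i)$ | the item assigned to user $i$ |
| $z^+$ | $\max\{z,0\}$ |

Except in Theorem 6.5, we assume $0<\epsilon\le1$ and $0<\delta\le1/e$.

### 3.1 Privacy Definitions

Distributions $P$ and $Q$ are *$(\epsilon,\delta)$-indistinguishable* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. This property is preserved by post-processing and by taking mixtures with common weights.

**Definition 3.1 (Coalition privacy [14]).** A mechanism that gives one output to each user is *$(h,\epsilon,\delta)$-private* if the following holds. For every set $C$ of at most $n-h$ users, every $i\notin C$, and every two inputs differing only at user $i$, the joint outputs of $C$ are $(\epsilon,\delta)$-indistinguishable.

A *protocol* is $(h,\epsilon,\delta)$-private if the same holds for the joint view of $C$ and the server, when all parties follow the protocol.

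### 3.2 The Classical Shuffle Model

An ideal shuffler takes one message from each user and gives the server the messages in uniformly random order. We use the following result.

**Fact 3.2 ([1, Theorem 3.1]).** Each of $h\ge2$ users holds an element of a set of size $D$. With probability $\gamma$ it sends a uniform element, and otherwise it sends its own. If
$$\gamma=\max\Big\{\frac{14D\ln(2/\delta)}{(h-1)\epsilon^2},\ \frac{27D}{(h-1)\epsilon}\Big\}<1,$$
then the shuffled messages are $(\epsilon,\delta)$-DP.

### 3.3 One-Time Keys

As in [18], every message carries a fresh public key, and the server replies on a public bulletin board. We idealize keys as independent samples from an atomless distribution. With real keys, the negligible probability of a collision is added to the failure probabilities. A *one-round PIC protocol* uses the shuffler once, and all users apply the same published randomizer.

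## 4 Problem Settings

### 4.1 Motivating Applications

**Assignment with general preferences.** User $i$ has a private valuation $v_i:[n]\to[0,1]$. The welfare of a random assignment $\sigma$ is
$$\mathrm{SW}(\sigma,v)=\frac1n\,\mathbb E\sum_i v_i(\sigma(i)).$$
We write $\mathrm{OPT}(v)$ for its maximum, and $\mathrm{SW}(M,v)$ when $\sigma$ is the output of $M$ on $v$.

**Spatial crowdsourcing.** Users have private locations $x_i$ and workers have public locations $y_j$ in a metric space $(\mathbb X,\rho)$. The *excess cost* of $\sigma$ is $\frac1n\mathbb E\sum_i\rho(x_i,y_{\sigma(i)})$ minus the minimum of this quantity over all assignments.

### 4.2 The Ideal Functionality

A *curator* receives all inputs in the clear, samples a bijection $\sigma$ from users to items, and tells each user $i$ only $\sigma(i)$. It publishes nothing and has no computational limit.

A curator is *equivariant* if permuting the inputs permutes the outputs in the same way, in distribution. Some such condition is needed for a comparison on every input, since a constant assignment is perfectly private and is optimal on some inputs.

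**Remark 1.** Any curator can be made equivariant by randomly relabeling the users before running it. This preserves privacy, worst-case guarantees, and the outcome of a random user on i.i.d. inputs.

**Remark 2.** Suppose that several items are copies of one good and that users are told only their good. Distributing the labels of the copies uniformly at random is a post-processing of each coalition's view. So we lose nothing by treating all items as labeled.

## 5 A Concrete Protocol

### 5.1 The Protocol

Fix an integer accuracy parameter $L\ge2$ and set
$$k=\Big\lceil \frac{2^{12}L^5\,n\,\ell}{h\,\epsilon^2}\Big\rceil. \tag{1}$$
If $k\le n/L$, set $\Lambda=\lceil1+\ln(n/k)\rceil$, $q=1/\Lambda$ and $R=L^2\Lambda$. Otherwise set $R=0$, in which case the protocol below returns a uniformly random assignment.

User $i$ rounds its values to $w_i(j)=\lfloor Lv_i(j)\rfloor$. At integer prices $p$, its *surplus* for item $j$ is $(w_i(j)-p_j)^+$. Let $u_i(p)$ be its $k$-th largest surplus. Let $D_i(p)$ be the set of items whose surplus is at least $u_i(p)$, so that $|D_i(p)|\ge k$. Prices only coordinate the users and are never charged.

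The protocol $\Pi$ runs as follows.

1. The server posts price $0$ and no holder for every item.
2. Each user independently and secretly becomes a *reserve* user with probability $1/L$, and is otherwise *regular*. A reserve user picks a uniform round in $[R]$.
3. In each round $r=1,\dots,R$, every user sends through the shuffler a fresh key together with either an item (a *bid*) or $\bot$.
   - A regular user is *active* if it holds no item and $u_i(p)\ge1$. With probability $q$, an active user bids on a uniform item of $D_i(p)$.
   - With probability $1/2$, a reserve user who picked round $r$ bids on a uniform item of $[n]$.
   - In every other case the user sends $\bot$.

   For each item that received a bid, the server raises the price by one. It posts the key of the first such bid in the shuffled list as the new holder, and the previous holder loses the item.
4. Every user sends through the shuffler a fresh key and a bit saying whether it holds an item. The server assigns the items without a holder, uniformly at random, to the keys of the users without an item.

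**Remark 3.** A regular user bids only when it holds nothing, and a reserve user bids at most once. Hence no user ever holds two items, and Step 4 always completes a bijection.

**Remark 4.** The cover bids are binding. If they were dummies, the items they won would have to be returned to the market, which would reveal that they were dummies.

Each user sends $O(L^2\log n)$ messages, each consisting of a key and $O(\log n)$ bits. It reads a board of $n$ entries in each round.

### 5.2 Security Analysis

**Theorem 5.1 (Differential Privacy).** For $0<\epsilon\le1$, $0<\delta\le1/e$ and $L\ge2$, the protocol $\Pi$ is $(h,\epsilon,\delta)$-private.

The difficulty is that users carry secret state between rounds. We reveal the state of every regular user except the victim. Whatever the victim's state is, it bids on any given item with probability at most $q/k$, and the honest reserve users hide this bid. The proof is in Appendix A.

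### 5.3 Utility Analysis

Call a random assignment $\sigma^*$ *$(k,\kappa)$-spread* if $\Pr[\sigma^*(i)\in A]\le\kappa$ for every user $i$ and every set $A$ of at most $k$ items.

**Theorem 5.2 (Welfare).** Suppose $k\le n/L$. For every profile $v$ and every $(k,\kappa)$-spread random assignment $\sigma^*$,
$$\mathrm{SW}(\Pi,v)\ge \mathrm{SW}(\sigma^*,v)-\kappa-9/L.$$

At the final prices, most users obtain nearly their $k$-th largest surplus. A spread assignment can rarely give a user more. The proof is in Appendix B.

## 6 Optimality against Trusted Curators

### 6.1 Every Curator Needs a Blanket

**Theorem 6.1 (Limit on Personalization).** Let $M$ be an equivariant $(h,\epsilon,\delta)$-private curator, with $0<\epsilon\le1$ and $0<\delta\le1/e$. For every input, every user $i$ and every set $A$ of items,
$$\Pr[\sigma(i)\in A]\le\frac{|A|}{n}+\frac{16(\epsilon+\delta^{1/4})}{\tau}\max\Big\{1,\sqrt{\frac{|A|\,h}{n\,\ell}}\Big\}.$$

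To see why, let the honest users be $i$ and $h-1$ others chosen at random. However the curator correlates its outputs, the coalition then learns a set consisting of $\sigma(i)$ and $h-1$ uniformly random other items. This is a shuffled report with a uniform blanket. Appendix C turns it into an unbiased estimator of the indicator of $\sigma(i)\in A$, and applies privacy to that estimator.

### 6.2 Arbitrary Valuations

**Theorem 6.2 (Near-Optimality on Every Input).** Let $0<\epsilon,\epsilon'\le1$, $0<\delta\le1/e$ and $L\ge2$. Let $\Pi$ be the $(h,\epsilon,\delta)$-private protocol of Section 5. For every equivariant $(h,\epsilon',\delta)$-private curator $M$ and every profile $v$,
$$\mathrm{SW}(\Pi,v)\ \ge\ \mathrm{SW}(M,v)-\frac{10}{L}-\frac{1500\,L^3(\epsilon'+\delta^{1/4})}{\tau\epsilon}.$$
In particular, let $0<\eta\le1$, $L=\lceil20/\eta\rceil$, $\epsilon'=10^{-8}\tau\eta^4\epsilon$ and $\delta\le\epsilon'^4$. Then $\mathrm{SW}(\Pi,v)\ge\mathrm{SW}(M,v)-\eta$.

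*Proof.* Write $\zeta=1500L^3(\epsilon'+\delta^{1/4})/(\tau\epsilon)$. By (1), $kh/(n\ell)\le2^{13}L^5/\epsilon^2$.

Suppose $k\le n/L$. Since $16\sqrt{2^{13}}<1500$, Theorem 6.1 shows that $M(v)$ is $(k,1/L+\zeta)$-spread. Theorem 5.2 gives the bound.

Suppose $k>n/L$. Then $h/\ell\le2^{13}L^6/\epsilon^2$, so Theorem 6.1 gives $\Pr[\sigma(i)\in A]\le|A|/n+\zeta$ for every $A$. Apply this to $A=\{j:v_i(j)>z\}$ and integrate over $z\in[0,1]$. It follows that $M$ exceeds the welfare of a uniform assignment by at most $\zeta$. In this case $\Pi$ outputs a uniform assignment.

For the last statement, $10/L\le\eta/2$ and $L\le21/\eta$. Hence $\zeta\le3000\cdot21^3\cdot10^{-8}\eta<\eta/2$. ∎

**Corollary 6.3 (Supply Threshold).** Consider markets with $n/s$ goods and $s$ copies of each, where users value copies of a good equally.

1. If $s\ge Lk$, then $\mathrm{SW}(\Pi,v)\ge\mathrm{OPT}(v)-10/L$ for every $v$.
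2. Suppose $\epsilon\le\tau/128$, $\delta\le\epsilon^4$ and $s\le\min\{n/4,\ 2^{-14}\tau^2n\ell/(h\epsilon^2)\}$. Then every $(h,\epsilon,\delta)$-private curator has welfare at most $1/2$ on some $v$ with $\mathrm{OPT}(v)=1$.

*Proof.* For part 1, note that $k\le n/L$. Take an optimal assignment and randomly permute the copies of each good. The result is $(k,1/L)$-spread, so Theorem 5.2 applies.

For part 2, let each good have $s$ users who value it at $1$ and value everything else at $0$. By Theorem 6.1, the symmetrized curator gives each user its good with probability at most $1/4+1/4$. So the original curator has welfare at most $1/2$ on some reordering of this profile. ∎

Thus, for fixed $\tau$ and fixed accuracy better than $1/2$, the supply needed in this regime is $\Theta\big(\frac nh\cdot\frac{\ln(1/\delta)}{\epsilon^2}\big)$, with or without a curator.

### 6.3 Metric Matching with One Message

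Let $(\mathbb X,\rho)$ be a compact metric space of diameter $1$. Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ that cover it. Define
$$K=\frac{h\epsilon^2}{\ell},\qquad \mathcal E=\min\Big\{1,\ \inf_{r>0}\Big(r+\frac{\mathcal N(r)}K\Big)\Big\}.$$

**Theorem 6.4 (Error Bounds for Metric Matching).**

1. Some $(h,\epsilon,\delta)$-private one-round PIC protocol has excess cost $O(\mathcal E)$ on every instance, with an absolute implied constant.
2. Suppose $n-h\ge4$, $\epsilon\le\tau/160$ and $\delta\le\epsilon^4$. Then every $(h,\epsilon,\delta)$-private curator has excess cost at least $2^{-22}\tau^2\mathcal E$ on some instance.

For $[0,1]^d$ with the $\ell_\infty$ distance, $\mathcal E=\Theta(\min\{1,K^{-1/(d+1)}\})$.

Part 1 is a direct use of randomized response. The new statement is part 2. Every private protocol that assigns all workers induces a private curator. So for constant $\tau$, under the hypotheses of part 2, additional messages and rounds cannot improve the worst-case rate. The proof is in Appendix D.

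### 6.4 Exact Equivalence in Large Markets

Fix a finite set $\mathbb X$ of user types, a finite set $\mathbb Y$ of goods, a distribution $\mu$ of full support on $\mathbb X$, and a distribution $\pi$ on $\mathbb Y$. In the market of size $n$, types are i.i.d. from $\mu$, and the proportions of the goods tend to $\pi$. The *outcome* of a mechanism is the joint law of the type of a uniformly random user and the good it receives.

**Theorem 6.5 (Exact Equivalence).** Fix $h\ge1$, $\epsilon\ge0$ and $\delta\in[0,1]$. For a distribution on $\mathbb X\times\mathbb Y$, the following are equivalent.

1. It is a limit of outcomes of $(h,\epsilon,\delta)$-private curators, along a sequence $n\to\infty$.
2. It is such a limit for $(h,\epsilon,\delta)$-private one-round PIC protocols whose randomizer is chosen with public randomness.

The protocols may depend on $\mu$ and $\pi$. No privacy budget is lost, and the equivalence covers every objective that averages a function of type and good. The proof, in Appendix E, uses exchangeability in the manner of Diaconis and Freedman [7].

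## 7 Discussions

**Why every item must be assigned.** The lower bounds use the coalition's knowledge of which items went to honest users. They do not apply to a curator who may secretly discard items, as in [12].

**What is not tight.** Theorem 6.2 is informative only for curators whose budget $\epsilon'$ is small compared with $\tau$ and the accuracy. We do not claim that the powers of $\eta$ and $\tau$ are optimal. The constants are large, and we report no experiments.

**Interaction.** The auction avoids overselling by sending its messages in successive rounds. We leave open whether one round of a few short messages can achieve Theorem 6.2.

**Threat model.** Items are public, and honest users keep their outputs to themselves. Adaptive corruption, malicious parties, and disclosures made after the assignment are outside our analysis.

## 8 Conclusion

When every item is assigned and a constant fraction of the users may collude, a trusted curator needs the same kind of blanket as a shuffle protocol. In the high-privacy regime, an anonymous auction therefore comes within any fixed $\eta$ of every equivariant curator on every input, at a constant-factor cost in privacy budget. For metric matching and for large markets, under the conditions of Theorems 6.4 and 6.5, one anonymous message per user is enough.

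## References

[1] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[2] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.

[3] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.

[4] A. Bittau et al. Prochlo: strong privacy for analytics in the crowd. SOSP 2017.

[5] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[6] G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. Journal of Political Economy, 1986.

[7] P. Diaconis, D. Freedman. Finite exchangeable sequences. Annals of Probability, 1980.

[8] S. Dobzinski, N. Nisan, S. Oren. Economic efficiency requires interaction. STOC 2014.

[9] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. SODA 2019.

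[10] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS 2021.

[11] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages. ICML 2020.

[12] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.

[13] H. B. Hu, D. Nguyen, M. A. Rahimian. Matching under metric privacy. arXiv:2611.31208, 2026.

[14] S. Kannan, J. Morgenstern, R. Rogers, A. Roth. Private Pareto optimal exchange. EC 2015.

[15] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.

[16] I. Mironov. Rényi differential privacy. CSF 2017.

[17] V. A. Vatutin, V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory of Probability and Its Applications 27, 1982.

[18] S. Wang, C. Dong, X. Song, J. Li, Z. Zhou, D. Wang, H. Wu. Beyond statistical estimation: differentially private individual computation via shuffling. arXiv:2406.18145, 2024.

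## A Privacy Proof for Theorem 5.1

If $R=0$, no message depends on any input. So assume $k\le n/L$, and put
$$m=\frac{h}{4LR},\qquad \alpha=1+\frac{3\ell}{\epsilon}\le\frac{4\ell}\epsilon.$$
We have $2\le\Lambda\le2+\ln(n/k)\le2\sqrt{n/k}$. Together with (1), this gives $h\ge2^{10}L^5\Lambda^2\ell$. Hence
$$q\le\frac12,\qquad m\ge256R\ell,\qquad \frac{qn}{km}=\frac{4L^3n}{kh}\le\frac{\epsilon^2}{2^{10}L^2\ell}. \tag{2}$$

### A.1 One round

Let $\omega$ put mass $1/2$ on $\bot$ and mass $1/(2n)$ on each item. Call a law $\nu$ *admissible* if $\nu(\bot)\ge1-q$ and $\nu(j)\le q/k$ for every item $j$. Mixtures of admissible laws are admissible.

Shuffle one sample of $\nu$ with $b$ independent samples of $\omega$. The resulting list $Y$ has density
$$F(Y)=\frac1{b+1}\sum_{l=1}^{b+1}f(Y_l),\qquad f=\nu/\omega,$$
with respect to $\omega^{\otimes(b+1)}$. Call $Y$ *balanced* if at least a quarter of its entries are $\bot$. Since $f(\bot)\ge1$, we have $F\ge1/4$ on balanced lists.

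**Lemma A.1.** Let $b\ge m$, and let $F,F'$ correspond to admissible laws $\nu,\nu'$. Under $\omega^{\otimes(b+1)}$,
$$\mathbb E\big[F^\alpha F'^{\,1-\alpha}\,\mathbf 1_{\rm balanced}\big]\le e^{\ell/R}.$$

*Proof.* Let $\Delta=F-F'$. For every real $y$, the function $z\mapsto z(e^{y/z}-1)$ is nonincreasing on $z>0$. So on balanced lists,
$$F^\alpha F'^{\,1-\alpha}\le F'e^{\alpha\Delta/F'}\le F'+\tfrac14\big(e^{4\alpha\Delta}-1\big).$$
The right side is at least $-1/4$ on all lists. By Hoeffding's inequality, a list is unbalanced with probability at most $e^{-m/8}$. Since $\mathbb EF'=1$, the expectation in the lemma is at most
$$1+\tfrac14\big(\mathbb Ee^{4\alpha\Delta}-1\big)+\tfrac14e^{-m/8}. \tag{3}$$

Under $\omega$, the function $f-f'$ has mean zero, and $|f-f'|\le2qn/k$. Also $\mathbb E|f-f'|=\|\nu-\nu'\|_1\le2q$, so $\mathbb E(f-f')^2\le4q^2n/k$.

Thus $4\alpha\Delta$ is a sum of $b+1$ independent centered terms. By (2), each has absolute value at most $8\alpha qn/(km)\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and then (2),
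$$\mathbb Ee^{4\alpha\Delta}\le\exp\Big(\frac{64\alpha^2q^2n}{km}\Big)\le\exp\Big(\frac{q\ell}{L^2}\Big)=e^{\ell/R}.$$
Finally $e^{-m/8}\le1/R\le e^{\ell/R}-1$, so (3) is at most $e^{\ell/R}$. ∎

### A.2 The whole execution

Fix a coalition $C$, a victim $i\notin C$, and profiles $v,v'$ that differ only at $i$. Let $B_r$ be the set of reserve users outside $C\cup\{i\}$ who picked round $r$.

**An enlarged view.** Give the adversary every user's choices in Step 2. In round $r$, also give it:

- $O_r$, consisting of all public keys in list order, together with the coins, messages and list positions of all users outside $B_r\cup\{i\}$;
- $Y_r$, the messages in the remaining $|B_r|+1$ positions, in list order.

This determines the real view through Step 3. Step 4 can be simulated from it. Indeed, the number of users without an item equals the number of items without a holder, which is on the board, and the bits of the users in $C$ are known. So it suffices to prove privacy of the enlarged view.

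**Conditioning on roles.** The choices in Step 2 do not depend on the inputs. If $i$ is a reserve user, the execution does not depend on $v_i$ at all.

Each $|B_r|$ is binomial with mean at least $(h-1)/(LR)\ge2m$. By the Chernoff bound, all the $|B_r|$ are at least $m$ except with probability $Re^{-m/4}$. Condition on choices for which this holds and $i$ is regular.

**Conditional laws.** Fix the enlarged view before round $r$. It determines the state of every regular user other than $i$, and the messages of reserve users do not depend on the history. Therefore $O_r$ has the same conditional law under $v$ and $v'$, and it is conditionally independent of $Y_r$.

In each possible state, the victim's message has an admissible law. So its conditional laws $\nu_r$ and $\nu_r'$ under the two inputs are admissible. The users in $B_r$ send fresh independent samples of $\omega$. Hence $Y_r$ has conditional densities $F_r,F_r'$ of the form in Section A.1.

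**Composition.** Let $\mathcal G$ be the event that every $Y_r$ is balanced. An unbalanced list requires that fewer than $|B_r|/3$ users of $B_r$ send $\bot$. By Hoeffding's inequality, $\Pr_v[\mathcal G^c]\le Re^{-m/18}$.

On $\mathcal G$, the likelihood ratio of the enlarged view is $\mathcal L=\prod_rF_r/F'_r$. Applying Lemma A.1 conditionally, from round $R$ back to round $1$, gives
$$\mathbb E_v\big[\mathcal L^{\alpha-1}\mathbf 1_{\mathcal G}\big]\le e^\ell.$$
By Markov's inequality, $\Pr_v[\mathcal G,\ \mathcal L>e^\epsilon]\le e^{\ell-3\ell}=\delta^2$.

Averaging over the roles, every event $E$ satisfies
$$\Pr_v[E]\le e^\epsilon\Pr_{v'}[E]+\delta^2+2Re^{-m/18}.$$
By (2), $2Re^{-m/18}\le2R\delta^{14R}\le\delta^2$. Also $2\delta^2\le\delta$. The same argument applies with $v$ and $v'$ exchanged. ∎

## B Welfare Proof for Theorem 5.2

Let $a_r$ be the number of active users at the start of round $r$, and let $a_{R+1}$ be the number after the last round. Let $n_{\rm res}$ be the number of reserve users, so that $\mathbb En_{\rm res}=n/L$.

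**Step (1): congested rounds.** Call a round *congested for $i$* if $i$ is active and at least half of the items of $D_i(p)$ receive bids from other users. Let $s_1\ge\dots\ge s_n$ be the sorted surpluses of $i$, and set
$$\Psi_i=\sum_{l=1}^n\frac{s_l}{\max\{l,k\}}.$$
Initially $\Psi_i\le L(1+\ln(n/k))\le L\Lambda$. Prices only rise, so no $s_l$ ever increases.

Consider a congested round, and put $d=|D_i(p)|\ge k$ and $u=u_i(p)\ge1$. Before the round, items in $D_i(p)$ have surplus at least $u$, and all other items have surplus at most $u-1$. Each price rises by at most one, so the same items still form a top-$d$ set afterwards.

Hence $s_1+\dots+s_d$ falls by at least $d/2$. These terms have weight at least $1/d$, so $\Psi_i$ falls by at least $1/2$. Each user therefore has at most $2L\Lambda$ congested rounds.

**Step (2): uncongested rounds.** A regular user bids only on items of price at most $L-1$. So each item receives regular bids in at most $L$ rounds. Consequently, at most $nL$ pairs $(i,r)$ have a regular user $i$ as the only bidder on some item in round $r$.

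Condition on the past and on the other users' messages in round $r$. If $i$ is active and the round is not congested for $i$, then $i$ is the only bidder on an item with probability at least $q/2$. So the expected number of active, uncongested pairs is at most $2nL/q=2nL\Lambda$. With Step (1),
$$\frac1R\sum_{r=1}^R\mathbb Ea_r\le\frac{4nL\Lambda}{R}=\frac{4n}L.$$

A user becomes active only by losing an item. The winner of that item is either a regular user, who stops being active, or a reserve user, who wins at most once. Thus $a_{R+1}\le a_r+n_{\rm res}$ for every $r$, and
$$\mathbb Ea_{R+1}\le5n/L. \tag{4}$$

**Step (3): the welfare of $\Pi$.** Let $p$ be the final prices, and define
$$U=\sum_j\min\{p_j,L\}+\sum_iu_i(p).$$
Suppose a regular user $i$ holds item $j$ after round $R$. It bid on $j$ at price $p_j-1$, at a time when its threshold was at least $\max\{1,u_i(p)\}$. So $w_i(j)\ge p_j+u_i(p)-1$.

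Sum this over the regular holders. The nonzero terms of $U$ that are not accounted for belong to items held by reserve users, to reserve users, or to active users. Each such term is at most $L$. Values are nonnegative, so
$$L\sum_iv_i(\sigma(i))\ge U-n-2Ln_{\rm res}-La_{R+1}.$$
Taking expectations and using (4),
$$nL\cdot\mathrm{SW}(\Pi,v)\ge\mathbb EU-8n. \tag{5}$$

**Step (4): the welfare of $\sigma^*$.** Fix $p$, and let $A_i$ be the set of items whose surplus for $i$ exceeds $u_i(p)$. Then $|A_i|<k$. For every item $j$,
$$Lv_i(j)\le1+w_i(j)\le1+\min\{p_j,L\}+u_i(p)+L\cdot\mathbf 1[j\in A_i].$$
Draw $\sigma^*$ independently of $p$, put $j=\sigma^*(i)$, sum over $i$, and take expectations. This gives
$$nL\cdot\mathrm{SW}(\sigma^*,v)\le n+\mathbb EU+\kappa nL.$$
Combining this with (5) proves the theorem. ∎

## C Proof of Theorem 6.1

We prove a more general lemma, which Appendix D also uses. Write $\xi=\epsilon+\delta^{1/4}$.

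**Lemma C.1.** Let $M$ be an $(h,\epsilon,\delta)$-private curator, and let $x,x'$ differ only at user $i$. Let $G\ni i$ be a set of $N>h$ users, let $A$ be a set of items, and put $J=|\sigma(G)\cap A|$. For every real $J_0>0$,
$$\Pr_x[\sigma(i)\in A,\ J\le J_0]-\Pr_{x'}[\sigma(i)\in A,\ J\le J_0]\ \le\ \frac{14\,\xi}{1-h/N}\max\Big\{1,\sqrt{\frac{J_0h}{N\ell}}\Big\}.$$

*Proof.* **Step (1): a random coalition.** Choose $H$ uniformly among the $h$-subsets of $G$ that contain $i$, independently of $\sigma$. Let $Z=|\sigma(H)\cap A|$ and $b=\mathbf 1[\sigma(i)\in A]$.

The coalition $[n]\setminus H$ can compute $\sigma(H)$ and $\sigma(G)$ by taking complements. So the laws of $(J,Z)$ under $x$ and $x'$ are $(\epsilon,\delta)$-indistinguishable for each $H$, and hence also for random $H$.

Condition on $\sigma$, suppose $0<J<N$, and put $a=J/N$. Let $W$ be the hypergeometric count that we would get from a uniform $h$-subset of $G$ with no constraint. Given $W=z$, that subset contains $i$ with probability $z/J$ if $b=1$, and with probability $(h-z)/(N-J)$ if $b=0$. Bayes' rule gives, in both cases,
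$$\Pr[Z=z\mid\sigma]=\Pr[W=z]\Big(1+(b-a)\frac{z-ha}{ha(1-a)}\Big). \tag{6}$$

**Step (2): exponential moments.** Define
$$\psi_J(s)=\ln\mathbb Ee^{s(W-ha)},\qquad g_J(s)=\frac{\psi_J'(s)}{ha(1-a)}.$$
By (6),
$$\mathbb E\big[e^{s(Z-ha)}\mid\sigma\big]=e^{\psi_J(s)}\big(1+(b-a)g_J(s)\big). \tag{7}$$

The variance of $W$ is $V=ha(1-a)\frac{N-h}{N-1}$. Every hypergeometric variable has the law of a sum of independent Bernoulli variables [17]. A summand with mean $\lambda$ contributes $\lambda(1-\lambda)e^s/(1-\lambda+\lambda e^s)^2$ to $\psi_J''(s)$. So $e^{-s}V\le\psi_J''(s)\le e^sV$ for $s\ge0$. Integrating, for $0\le s\le1$ we obtain
$$(1-h/N)(1-e^{-s})\le g_J(s)\le e^s-1,\qquad 0\le\psi_J(s)\le Vs^2. \tag{8}$$

**Step (3): an unbiased estimator.** Set
$$\theta=\frac1{\sqrt8}\min\Big\{1,\sqrt{\frac{N\ell}{J_0h}}\Big\},\qquad g=\frac34\Big(1-\frac hN\Big)\theta\le0.27.$$
When $0<J<N$ and $J\le J_0$, define
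$$T=e^{\theta(Z-ha)-\psi_J(\theta)},\qquad \hat b=a+\frac{T-1}{g_J(\theta)}.$$
By (7), $\mathbb E[\hat b\mid\sigma]=b$. By (8), $g_J(\theta)\ge g$. Since $V\le J_0h/N$, equations (7) and (8) also give
$$\mathbb E[T^2\mid\sigma]\le e^{4\theta^2V}e^{2\theta}\le e\,\delta^{-1/2}.$$
For all other values of $J$, set $T=1$ and $\hat b=J/N$. When $J\in\{0,N\}$, this gives $\hat b=b$.

Now let
$$\Phi=\frac1g+\hat b\cdot\mathbf 1[J\le J_0].$$
This is a function of $(J,Z)$, and $0\le\Phi\le(2+T)/g$. Let $P_0$ and $P_0'$ be the two probabilities in the lemma. Then
$$\mathbb E_x\Phi=\frac1g+P_0,\qquad \mathbb E_{x'}\Phi=\frac1g+P_0',\qquad \sqrt{\mathbb E_x\Phi^2}\le\frac{2+\sqrt e\,\delta^{-1/4}}g.$$

**Step (4): applying privacy.** Let $P$ and $Q$ be $(\epsilon,\delta)$-indistinguishable. The measure $(P-e^\epsilon Q)^+$ is dominated by $P$ and has mass at most $\delta$. By Cauchy–Schwarz, every $\Phi\ge0$ satisfies
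$$\mathbb E_P\Phi\le e^\epsilon\mathbb E_Q\Phi+\sqrt{\delta\,\mathbb E_P\Phi^2}.$$
Using $e^\epsilon-1\le1.72\epsilon$, we conclude that
$$P_0-P_0'\le(e^\epsilon-1)\Big(\frac1g+1\Big)+\frac{3.65\,\delta^{1/4}}g\le\frac{3.65\,\xi}{g}.$$
The lemma follows because $3.65\cdot\frac43\sqrt8<14$. ∎

*Proof of Theorem 6.1.* Let $x$ be the input. We may assume that $A$ is nonempty and that $\Pr_x[\sigma(i)\in A]\ge|A|/n$. The probabilities $\Pr_x[\sigma(j)\in A]$ sum to $|A|$ over all users $j$. So some $j\ne i$ has $\Pr_x[\sigma(j)\in A]\le|A|/n$.

Obtain $x'$ by replacing $x_i$ with $x_j$. By equivariance, and then by privacy against the coalition $\{j\}$,
$$\Pr_{x'}[\sigma(i)\in A]=\Pr_{x'}[\sigma(j)\in A]\le e^\epsilon\frac{|A|}n+\delta\le\frac{|A|}n+2\xi.$$
Now apply Lemma C.1 with $G=[n]$ and $J_0=|A|$. In this case $J=J_0$ always, and $1-h/N=\tau$. ∎

## D Proof of Theorem 6.4

**Upper bound.** Fix $r$ and a cover by $\mathcal N(r)$ balls of radius $r$. If $56\mathcal N(r)/K\ge1$, use a uniform assignment, whose excess cost is at most $1$.

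Otherwise, each user rounds its location to a nearest center and applies Fact 3.2, whose parameter satisfies $\gamma\le56\mathcal N(r)/K<1$. The server computes a minimum-cost matching between the reports and the workers. The adversary's view is a post-processing of the shuffled reports of $h$ honest users who include the victim. So the protocol is private.

Each report has expected distance at most $r+\gamma$ from its input. Two applications of the triangle inequality bound the excess cost by $2(r+\gamma)$. Optimizing over $r$ gives $O(\mathcal E)$.

**Lower bound.** By Remark 1, we may assume that the curator is equivariant. Let $t=n-h$, and note that $\xi\le2\epsilon$.

**Step (1): the instance.** Put $r=\mathcal E/2$. The definition of $\mathcal E$ gives $\mathcal N(r)\ge\mathcal EK/2$. So there are at least $\mathcal EK/2$ points at pairwise distance more than $r$.

Take two points at distance $1$. Every point is at distance at least $1/2$ from one of them. Hence there are a *hub* $z_0$ and points $z_1,\dots,z_m$, with $m=\lceil\mathcal EK/4\rceil$, that are pairwise more than $r$ apart and at distance at least $1/2$ from $z_0$.

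Since $K\le n\epsilon^2\le t$ and $t\ge4$, we have $m\le t/2$. Let $s=\lfloor t/(2m)\rfloor$, so that $t/4\le ms\le t/2$. Place $s$ users and $s$ workers at each of $z_1,\dots,z_m$. Place the remaining $n_0=n-ms\ge n/2$ users and workers at the hub.

Call this input $x$. Its optimal cost is zero. Let $\beta$ be the curator's excess cost on $x$, and suppose that $\beta<2^{-22}\tau^2\mathcal E$.

**Step (2): a cheap cluster.** Let $A_c$ be the set of workers at $z_c$. Let $f_c$ be the probability that a given user at $z_c$ is matched outside $A_c$. Let $e_c$ be the expected number of hub users matched into $A_c$. Then
$$\sum_{c=1}^m\big(srf_c+e_c/2\big)\le\beta n.$$
So some $c$ satisfies
$$f_c\le\frac{\beta n}{msr}\le\frac{8\beta}{\tau\mathcal E}\le\frac18,\qquad e_c\le\frac{2\beta n}m.$$

Fix a user $i$ at $z_c$. Let $G$ consist of $i$ and the hub users, let $A=A_c$, and let $J_0=1+16\beta n/m$. By Markov's inequality, $\Pr_x[J>J_0]\le1/8$. Therefore
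$$\Pr_x[\sigma(i)\in A,\ J\le J_0]\ge3/4.$$

**Step (3): the neighboring input.** Obtain $x'$ by moving $i$ to the hub. By equivariance, and by privacy against one other hub user,
$$\Pr_{x'}[\sigma(i)\in A]\le e^\epsilon\,\frac{e_c}{n_0}+\delta\le12\beta+\delta\le\frac14.$$

**Step (4): the contradiction.** Here $N=n_0+1\ge n/2$ and $1-h/N\ge\tau/2$. Lemma C.1 gives
$$\frac12\le\frac{56\epsilon}\tau\max\Big\{1,\sqrt{\frac{J_0h}{N\ell}}\Big\}.$$
Since $m\ge\mathcal Eh\epsilon^2/(4\ell)$, we also have
$$\frac{J_0h}{N\ell}\le1+\frac{32\beta h}{m\ell}\le1+\frac{128\beta}{\mathcal E\epsilon^2}.$$
Together these give $\big(\frac{\tau}{112\epsilon}\big)^2\le1+\frac{128\beta}{\mathcal E\epsilon^2}$. The left side is at least $2$, because $\epsilon\le\tau/160$. Hence
$$\beta\ge\frac{\tau^2\mathcal E}{256\cdot112^2}>2^{-22}\tau^2\mathcal E,$$
which is a contradiction. ∎

## E Proof of Theorem 6.5

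A private protocol induces a private curator, since a coalition's view contains its outputs. So statement 2 implies statement 1.

Conversely, take curators whose outcomes converge, and symmetrize them. Let $y_i$ be the good that user $i$ receives. The pairs $(x_i,y_i)$ are then exchangeable.

**Step (1): a limiting randomizer.** Let $\Gamma_n$ be the empirical distribution of the $n$ pairs. The simplex on $\mathbb X\times\mathbb Y$ is compact, so along a subsequence $\Gamma_n$ converges in law to a random distribution $\Gamma$. Almost surely, $\Gamma$ has marginals $\mu$ and $\pi$. The limiting outcome is $\mathbb E\Gamma$. Define the randomizer $\mathcal R_\Gamma$ by
$$\Pr[\mathcal R_\Gamma(x)=y]=\Gamma(x,y)/\mu(x).$$

**Step (2): its privacy.** Let $\Gamma_n'$ be the empirical distribution of the last $n-h$ pairs, so that $\|\Gamma_n-\Gamma_n'\|_1\le2h/n$.

Given $\Gamma_n$, the first $h$ pairs are a sample without replacement. Their law is within total variation distance $h^2/n$ of $\Gamma_n^{\otimes h}$. Hence $\Gamma'_n$ and the first $h$ pairs converge jointly in law to $\Gamma$ and $h$ conditionally independent samples of $\Gamma$.

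Fix $z\in\mathbb X^h$. The event $(x_1,\dots,x_h)=z$ has probability $\prod_l\mu(z_l)>0$, and in the limit it is independent of $\Gamma$. Conditioned on this event,
$$\big(\Gamma'_n,\ \{y_1,\dots,y_h\}\big)\ \Longrightarrow\ \big(\Gamma,\ \{\mathcal R_\Gamma(z_1),\dots,\mathcal R_\Gamma(z_h)\}\big), \tag{9}$$
where braces denote multisets.

The left side of (9) is a function of the types and outputs of the coalition $\{h+1,\dots,n\}$. The law of those types does not depend on $z$. So for neighboring $z$ and $z'$, the laws of the left side are $(\epsilon,\delta)$-indistinguishable.

The inequality $\mathbb E_z\phi\le e^\epsilon\mathbb E_{z'}\phi+\delta$ passes to the limit for continuous $\phi$ with values in $[0,1]$. It extends to Borel events by regularity of the limiting measures. Thus the right side of (9) is $(\epsilon,\delta)$-DP in $z$.

**Step (3): the protocol.** Sample and publish $\Gamma$. Each user sends $\mathcal R_\Gamma(x_i)$ through the shuffler with a one-time key. The server grants the requested goods while supplies last and distributes the remaining items arbitrarily.

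For any coalition and any victim, the view is a post-processing of $\Gamma$ and the shuffled messages of $h$ honest users who include the victim. By Step (2), the protocol is $(h,\epsilon,\delta)$-private for every $n$.

Given $\Gamma$, the pairs of type and request are i.i.d. from $\Gamma$, so the requests are i.i.d. from $\pi$. The proportions of the supply also tend to $\pi$. The expected number of refused requests is therefore $o(n)$, and the outcome converges to $\mathbb E\Gamma$. ∎
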